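# COMPLETING THE RESOLVENT OF A TRI-EQUILIBRIUM PROBLEM: A KIRSZBRAUN THEOREM WITH SHARP LOGARITHMIC LOSS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tri-equilibrium problem asks for a common solution of a family of equilibrium problems, one for each value of the extra argument of a trifunction. We observe that its resolvent need not be defined everywhere, and ask how well it can be completed. If the members of the family satisfy the standard monotonicity, convexity and continuity conditions and have a common solution, we prove that there is a firmly nonexpansive completion whose fixed points are exactly the solutions. One step of it lowers the squared distance to each solution by the square of the largest residual in the family, up to a logarithmic factor. This factor depends neither on the dimension nor on the size of the family, and its order is optimal already in $\mathbb R^3$. The result follows from a strengthening of Kirszbraun's theorem: a single nonexpansive extension retains at every point, up to a sharp logarithm, the largest slack that the data allow there. The existence proofs use compactness and give no formula. As an application we obtain strong convergence and a uniform residual bound for a Halpern-type method for solvable split tri-equilibrium problems.

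2020 Mathematics Subject Classification. 47H09; 47H05; 47J25; 54C20; 60J10.

Key words and phrases. trifunction; resolvent; firmly nonexpansive mapping; Kirszbraun extension; reversible Markov chain; Halpern iteration.

## 1. INTRODUCTION

This paper asks whether a tri-equilibrium problem in a Hilbert space has a resolvent, and how much of the problem that one mapping can detect. The question lies between four lines of research.

The first is the theory of equilibrium resolvents, due for one monotone bifunction to Blum and Oettli [3] and to Combettes and Hirstoaga [4]. Abed, Hashoosh and Abbas [2] introduced the tri-equilibrium problem, in which the equilibrium inequality must hold for every value of an additional argument $a$. Abed and Hashoosh [1] proposed a Halpern-type algorithm for its split version. Their algorithm rests on the assertion [1, Lemma 2.7] that the regularized problem is always solvable. This assertion fails (Example 3.1). Each $a$ has its own resolvent $J_a$, and the regularized problem is solvable only at points where all the $J_a$ agree.

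The second line merges a family of mappings by averaging. Bruck [5] treated countable families, Bartz, Bauschke, Moffat and Wang [6] studied finite resolvent averages, and Bùi and Combettes [7] studied integral mixtures. An average sees each member only through its weight, so its estimates deteriorate as the family grows.

The third line extends partially defined mappings. It begins with Kirszbraun [8] and Valentine [9]. Bauschke [10] obtained firmly nonexpansive extensions with controlled range. Explicit extensions were given by Bauschke and Wang [11] and by Azagra, Le Gruyer and Mudarra [12], and invariant ones by Cavagnari, Savaré and Sodini [13].

The fourth line looks for extensions that stretch as little as possible. Sheffield and Smart [14] studied tight vector-valued extensions. Guéritaud and Kassel [15] constructed, in hyperbolic space, optimal maps that are maximally stretched only where every competitor is. Their qualitative statement is the closest in spirit to our extension theorem. We know of no earlier dimension-free comparison between the slack of one vector-valued extension and the best slack available at each point.

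Write $\rho(x)=\sup_a\|x-J_ax\|$ for the largest residual. Our contributions are as follows.

- (C1) Every nonexpansive mapping from a nonempty subset of a Hilbert space into a Hilbert space has a nonexpansive extension that retains, up to a logarithm, the largest slack possible against all the data at each point (Theorem 3.3).
- (C2) Under conditions (A1)–(A4) below, the resolvent of a solvable tri-equilibrium problem has a firmly nonexpansive extension $S$, with values in the constraint set, such that
$$\|Sx-p\|^2\le\|x-p\|^2-\frac{\rho(x)^2}{150\,\bigl(1+\log(\|x-p\|/\rho(x))\bigr)}$$
for every solution $p$ and every $x$ that is not a solution (Theorem 3.4).
- (C3) Both logarithms have optimal order: in (C1) for three data points in the plane, and in (C2) for Lipschitz monotone variational inequalities in $\mathbb R^3$ (Section 4).
- (C4) With these completed resolvents and explicit parameters, the algorithm of [1] converges strongly whenever its problem is solvable. Its residuals are $O(\sqrt{\log n/n})$ uniformly in $a$ (Section 5).

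The idea of dualizing an extension problem into an inequality for reversible Markov chains is Ball's [16]. The new ingredient is a state-dependent stopping rule, which produces the logarithm.

## 2. PRELIMINARIES

Throughout, $\mathcal H$ and $\mathcal K$ are real Hilbert spaces, not necessarily separable, and $\mathcal A\subset\mathcal H$ is nonempty, closed and convex. A mapping $S$ is *firmly nonexpansive* if $2S-I$ is nonexpansive. Equivalently,
$$\|Sx-Sy\|^2+\|(x-Sx)-(y-Sy)\|^2\le\|x-y\|^2 .$$
We use Minty's correspondence [17], which comes from the identity
$$\|(d+v)-(d'+v')\|^2-\|(d-v)-(d'-v')\|^2=4\langle d-d',v-v'\rangle. \tag{2.1}$$
It shows that a set of pairs $(d,v)$ is monotone if and only if $d+v\mapsto d-v$ is a well-defined nonexpansive mapping.

**Lemma 2.1** ([3, 4]). *Let $r>0$, and let $F:\mathcal A\times\mathcal A\to\mathbb R$ satisfy, for all $d,d',e\in\mathcal A$:*

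- *(A1) $F(d,d)=0$;*
- *(A2) $F(d,e)+F(e,d)\le0$;*
- *(A3) $\limsup_{t\downarrow0}F((1-t)d+td',e)\le F(d,e)$;*
- *(A4) $F(d,\cdot)$ is convex and lower semicontinuous.*

*Then for each $g\in\mathcal H$ exactly one $d\in\mathcal A$ satisfies $F(d,e)+\frac1r\langle e-d,d-g\rangle\ge0$ for all $e\in\mathcal A$. The resolvent $g\mapsto d$ is firmly nonexpansive, and its fixed points are the points $d\in\mathcal A$ with $F(d,\cdot)\ge0$.*

**Theorem 2.2** ([8, 9]). *Every nonexpansive mapping from a subset of $\mathcal H$ into $\mathcal K$ has a nonexpansive extension to $\mathcal H$.*

**Lemma 2.3** ([18, 19]). *Let $T:\mathcal H\to\mathcal H$ be nonexpansive with a fixed point, and let $z_{n+1}=\frac1{n+2}z_0+\frac{n+1}{n+2}Tz_n$. Then $z_n$ converges strongly to the fixed point $p$ nearest to $z_0$, and $\|z_n-Tz_n\|\le2\|z_0-p\|/(n+1)$.*

**Definition 2.4.** For $R\ge0$ put $\omega(0,R)=0$ and
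$$\omega(t,R)=\frac{t^2}{1+\log^+(R/t)}\qquad(t>0).$$

The function $\omega$ is continuous and increasing in $t$, nonincreasing in $R$, and homogeneous of degree two. For $C,m\ge1$,
$$\omega(t,R)\le CR^2/m\quad\Longrightarrow\quad t^2\le CR^2(1+\log m)/m. \tag{2.2}$$
Indeed, either $t^2\le R^2/m$ or $\log^+(R/t)\le\log m$.

**Definition 2.5.** Let $\emptyset\ne D\subset\mathcal H$ and let $f:D\to\mathcal K$ be nonexpansive. A vector $z\in\mathcal K$ is *admissible at* $x\in\mathcal H$ if $\|z-f(y)\|\le\|x-y\|$ for all $y\in D$. The *slack radius* $s_f(x)\ge0$ is defined by
$$s_f(x)^2=\sup_{z\in\mathcal K}\ \inf_{y\in D}\bigl(\|x-y\|^2-\|z-f(y)\|^2\bigr).$$
The right side is nonnegative by Theorem 2.2. For $y,y'\in D$ we also put
$$q(y,y')=\|y-y'\|^2-\|f(y)-f(y')\|^2\ge0 .$$

**Lemma 2.6.** *For every $x\in\mathcal H$:*

- *(i) $s_f(x)\le\|x-y\|$ for all $y\in D$;*
- *(ii) if $z,z'$ are admissible at $x$, then $\|z-z'\|\le2s_f(x)$;*
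- *(iii) if $Y,Y'$ are independent and identically distributed, with finitely many values in $D$, then*
$$s_f(x)^2\le\|x-\mathbb EY\|^2+\tfrac12\,\mathbb E\,q(Y,Y').$$

*Proof.* Part (i) is immediate. For (ii), the parallelogram law gives
$$\bigl\|\tfrac{z+z'}2-f(y)\bigr\|^2\le\|x-y\|^2-\tfrac14\|z-z'\|^2\qquad(y\in D).$$
For (iii), bound the infimum over $y$ by the expectation over $Y$, and use
$$\mathbb E\|x-Y\|^2=\|x-\mathbb EY\|^2+\tfrac12\mathbb E\|Y-Y'\|^2,\qquad \mathbb E\|z-f(Y)\|^2\ge\tfrac12\mathbb E\|f(Y)-f(Y')\|^2.\quad\square$$

## 3. MAIN RESULTS

We formulate the completion problem, compare the available constructions, and then prove the two existence theorems.

### 3.1. Formulation of the Completion Problem

Let $V_1:\mathcal A^2\to\mathbb R$ and $V_2:\mathcal A^3\to\mathbb R$. The tri-equilibrium problem (TEP) of [1, 2] is to find $d\in\mathcal A$ with
$$F_a(d,e):=V_1(d,e)+V_2(a,d,e)\ge0\qquad\forall a,e\in\mathcal A .$$
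Its solution set is denoted by $\mathrm{Ep}(V_1,V_2)$. We call the bifunctions $F_a$ the *slices*, and **we always assume that every slice satisfies (A1)–(A4)**.

Fix $r>0$ and let $J_a$ be the resolvent of $F_a$. Then $\mathrm{Ep}(V_1,V_2)=\bigcap_a\mathrm{Fix}(J_a)$. Each $I-J_a$ is nonexpansive. Hence, if a solution $p$ exists, the function $\rho(x)=\sup_a\|x-J_ax\|$ is $1$-Lipschitz, satisfies $\rho(x)\le\|x-p\|$, and vanishes exactly at the solutions.

The resolvent used in [1] is
$$S_r(g)=\Bigl\{d\in\mathcal A:\ F_a(d,e)+\tfrac1r\langle e-d,d-g\rangle\ge0\quad\forall a,e\in\mathcal A\Bigr\}.$$
The quantifiers are those of Step 4(a) in the proof of [1, Theorem 3.1]. By Lemma 2.1, $S_r(g)=\bigcap_a\{J_ag\}$. Thus $S_r$ is defined exactly on the *coincidence set* of the family $(J_a)$, the set of points where all members agree. It is defined everywhere only when all slices have the same resolvent, and then the TEP is equivalent to any one slice.

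**Example 3.1.** Let $\mathcal A=\mathbb R$, $V_1(d,e)=d(e-d)$ and $V_2(a,d,e)=a^2(d-1)_+(e-d)$. Conditions (A1)–(A4) hold, as do all hypotheses of [1, Lemma 2.7] with $h=0$. The only solution is $0$. We have
$$J_ag=\frac g{1+r}\quad(g\le1+r),\qquad J_ag=1+\frac{g-1-r}{1+r+ra^2}\quad(g>1+r).$$
So $S_r(g)=\emptyset$ for every $g>1+r$.

**Definition 3.2.** A *completion* of $S_r$ is a firmly nonexpansive mapping $S:\mathcal H\to\mathcal A$ that agrees with $S_r$ wherever $S_r$ is defined. Its *decrement* at $x$, relative to a solution $p$, is $\|x-p\|^2-\|Sx-p\|^2$.

With one slice, the only completion is the classical resolvent, and its decrement is at least $\rho(x)^2$. We ask how much of this inequality survives for a general trifunction.

### 3.2. Comparison with Existing Constructions

If there are only $N$ distinct slices, the mean $S=\frac1N\sum_kJ_k$ is a completion. By convexity,
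$$\|x-p\|^2-\|Sx-p\|^2\ge\frac1N\sum_k\|x-J_kx\|^2\ge\frac{\rho(x)^2}N. \tag{3.1}$$

For infinite families, averaging may give no uniform bound. In $\ell^2$, with unit vectors $\mathbf e_k$ and $r=1$, consider the slices $\langle d,\mathbf e_k\rangle\langle e-d,\mathbf e_k\rangle$. Then $J_kx=x-\frac12\langle x,\mathbf e_k\rangle\mathbf e_k$, the only solution is $0$, and $\rho(\mathbf e_k)=\frac12$. Every average $\sum_k\lambda_kJ_k$ has decrement at most $\lambda_k$ at $\mathbf e_k$, and $\lambda_k\to0$.

An arbitrary extension can be worse. In the same example the coincidence set is $\{0\}$, so even the identity is a completion.

TABLE 1. Substitutes for the resolvent of a solvable TEP.

| Construction | Slices | Always extends $S_r$ | Lower bound for the decrement |
|---|---|---|---|
| Finite resolvent average [6] | $N$ | Yes | $\rho(x)^2/N$ |
| Series or integral average [5, 7] | Countable or measurable family | Yes | None in terms of $\rho(x)$ and $\Vert x-p\Vert$ |
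| Extension theorems [10, 11] | Arbitrary | Yes | None asserted in terms of $\rho$ |
| Projection onto the solution set | Arbitrary | No, even for one slice | $\rho(x)^2$ |
| Theorem 3.4 | Arbitrary | Yes | $\omega(\rho(x),\Vert x-p\Vert)/150$ |

### 3.3. Existence of Extensions and Completions

**Theorem 3.3.** *Let $\emptyset\ne D\subset\mathcal H$ and let $f:D\to\mathcal K$ be nonexpansive. Then $f$ has a nonexpansive extension $T:\mathcal H\to\mathcal K$ such that*
$$\|Tx-f(y)\|^2\le\|x-y\|^2-\tfrac1{50}\,\omega\bigl(s_f(x),\|x-y\|\bigr)\qquad\forall x\in\mathcal H,\ y\in D. \tag{3.2}$$

*Proof.* Write $\omega_{xy}=\omega(s_f(x),\|x-y\|)$. Taking $x=y$ in (3.2) forces $Ty=f(y)$. So we only need a nonexpansive $T$ satisfying (3.2).

**Step 1 (Reduction to weighted finite systems).** Fix $y_0\in D$. The product over $x\in\mathcal H$ of the closed balls with centre $f(y_0)$ and radius $\|x-y_0\|$ is compact in the product of the weak topologies. Each required inequality defines a closed subset of it. It therefore suffices to solve, for nonempty finite sets $\mathsf X\subset\mathcal H$ and $\mathsf Y\subset D$ with $y_0\in\mathsf Y$, the system
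$$\|z_x-z_{x'}\|^2-\|x-x'\|^2\le0,\qquad \|z_x-f(y)\|^2-\|x-y\|^2+\tfrac1{50}\omega_{xy}\le0 .$$
Here $x,x'\in\mathsf X$, $x\neq x'$ and $y\in\mathsf Y$, and we seek the $z_x$ in the span of $f(\mathsf Y)$.

Suppose there is no solution. The left sides are convex and their maximum is coercive, so this maximum has a positive minimum. By separation, some convex combination of the left sides has a positive infimum. Each left side is bounded below, so after a small perturbation all coefficients are positive. Call them $c_{xx'}=c_{x'x}$ and $w_{xy}$, and rescale so that $\sum w_{xy}=1$.

For a mapping $\phi$ from $\mathsf Y$ into a Hilbert space, put
$$\mathcal E_\phi(z)=\sum_{\{x,x'\}}c_{xx'}\|z_x-z_{x'}\|^2+\sum_{x,y}w_{xy}\|z_x-\phi(y)\|^2 .$$
Let $\iota_x=x$. We reach a contradiction once we prove
$$\frac1{50}\sum_{x,y}w_{xy}\,\omega_{xy}\le\mathcal E_{\mathrm{id}}(\iota)-\min_z\mathcal E_f(z). \tag{3.3}$$

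**Step 2 (A reversible Markov chain).** Let $\mathsf E=\mathsf X\times\mathsf Y$. Give $\mathbb R^{\mathsf X}$ the standard inner product, and give $\mathbb R^{\mathsf E}$ the inner product $\langle\cdot,\cdot\rangle_w$ with weights $w_{xy}$. Define
$$(Bz)(x,y)=z_x,\qquad(\mathcal Lz)_x=\sum_{x'\ne x}c_{xx'}(z_x-z_{x'}),\qquad W=B^*B .$$
Then $(B^*\phi)_x=\sum_yw_{xy}\phi(x,y)$, and $W$ is diagonal with positive diagonal entries. For $t>0$ the matrix $\mathcal L+tW$ is strictly diagonally dominant, with positive diagonal and nonpositive off-diagonal entries. Its inverse therefore has nonnegative entries. Put
$$P=2B(\mathcal L+2W)^{-1}B^*,\qquad Q=B(\mathcal L+W)^{-1}B^* .$$

The matrix $P$ has nonnegative entries and is self-adjoint for $\langle\cdot,\cdot\rangle_w$. Also $P\mathbf 1=\mathbf 1$, because $(\mathcal L+2W)\mathbf 1=2B^*\mathbf 1$. Hence $P$ is the transition matrix of a stationary reversible chain $Z_n=(X_n,Y_n)$, $n\in\mathbb Z$, with marginal law $w$. The identity
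$$(\mathcal L+W)^{-1}=(\mathcal L+2W)^{-1}+(\mathcal L+2W)^{-1}W(\mathcal L+W)^{-1}$$
gives $Q=\frac12P+\frac12PQ$, so that $Q=\sum_{n\ge1}2^{-n}P^n$.

Let these matrices act on vector-valued functions, and regard $\phi$ as a function on $\mathsf E$ through the second coordinate. With $z^\phi=(\mathcal L+W)^{-1}B^*\phi$, completing the square gives
$$\mathcal E_\phi(z)=\langle\phi,\phi-Q\phi\rangle_w+\langle z-z^\phi,(\mathcal L+W)(z-z^\phi)\rangle .$$
Moreover $Bz^\phi=Q\phi$ and
$$\langle\phi,\phi-Q\phi\rangle_w=\frac12\sum_{n\ge1}2^{-n}\,\mathbb E\|\phi(Y_0)-\phi(Y_n)\|^2 .$$

Write $\mathbb E_\zeta$ for expectation given $Z_0=\zeta$, and let $b(\zeta)=\sum_{n\ge1}2^{-n}\mathbb E_\zeta Y_n$, so that $b=Q\,\mathrm{id}$. Since $\mathcal L$ is positive semidefinite, the right side of (3.3) is at least $\Delta_0+\Delta_1$, where
$$\Delta_0=\mathbb E\|X_0-b(Z_0)\|^2,\qquad\Delta_1=\frac12\sum_{n\ge1}2^{-n}\,\mathbb E\,q(Y_0,Y_n).$$

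For $\zeta=(x,y)\in\mathsf E$ put
$$s(\zeta)=s_f(x),\qquad R(\zeta)=\|x-y\|,\qquad\eta(\zeta)=\|x-b(\zeta)\|.$$
Thus $s\le R$ and $\|\eta\|_w^2=\Delta_0$. Where $s>0$, define
$$\ell=4+\lceil2\log_2(R/s)\rceil,\qquad u=s/\sqrt\ell .$$
Where $s=0$, put $\ell=\infty$ and $u=0$. Since $\ell\le5(1+\log(R/s))$ when $s>0$, we have $\omega_{xy}\le5u(x,y)^2$. So (3.3) will follow from
$$\|u\|_w^2\le10(\Delta_0+\Delta_1). \tag{3.4}$$

**Step 3 (Stopping moves the mean only slightly).** Let
$$\tau=\inf\{n\ge1:\ell(Z_n)\le n\}\in\{4,5,\dots\}\cup\{\infty\}.$$
Let $\nu$ be independent of the chain, with $\mathbb P(\nu=n)=2^{-n}$ for $n\ge1$. Put $\widehat Y=Y_{\min(\nu,\tau)}$.

We have $b(\zeta)=\mathbb E_\zeta Y_\nu$ and $\mathbb P(\nu>n)=2^{-n}$. The Markov property and the lack of memory of $\nu$ give
$$b(\zeta)-\mathbb E_\zeta\widehat Y=\sum_{n\ge4}2^{-n}\,\mathbb E_\zeta\bigl[(b(Z_n)-Y_n)\mathbf 1_{\{\tau=n\}}\bigr].$$
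At a state with $\ell\le n$ we have $R\le2^{(n-4)/2}s\le2^{(n-4)/2}\sqrt n\,u$. Also $\|b(Z_n)-Y_n\|\le\eta(Z_n)+R(Z_n)$. Hence the function $\psi(\zeta)=\|x-\mathbb E_\zeta\widehat Y\|$ satisfies, pointwise on $\mathsf E$,
$$\psi\le\eta+\sum_{n\ge4}2^{-n}P^n\bigl(\eta+2^{(n-4)/2}\sqrt n\,u\bigr).$$

The operator $P$ has norm one for $\|\cdot\|_w$, and
$$\sum_{k\ge0}2^{-k/2}\sqrt{4+k}\le\sum_{k\ge0}2^{-k/2}(2+k/4)<9 .$$
Therefore $\|\psi\|_w\le\frac98\|\eta\|_w+\frac9{16}\|u\|_w$. Since $\ell\ge4$,
$$\mathbb E\,\frac{\psi(Z_0)^2}{\ell(Z_0)}\le\frac{81}{128}\|\eta\|_w^2+\frac{81}{512}\|u\|_w^2\le\Delta_0+\frac15\|u\|_w^2. \tag{3.5}$$

**Step 4 (Each path is counted with bounded total weight).** Define $\tau'$ and $\widehat Y'$ in the same way from the backward chain $(Z_{-n})_{n\ge0}$ and an independent copy $\nu'$ of $\nu$. By reversibility and the Markov property, $\widehat Y$ and $\widehat Y'$ are independent and identically distributed given $Z_0$. Put
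$$\Pi=\frac12\,\mathbb E\,\frac{q(\widehat Y',\widehat Y)}{\ell(Z_0)} .$$

Suppose $\min(\nu',\tau')=j$ and $\min(\nu,\tau)=k$. Then $\nu'\ge j$ and $\nu\ge k$, an event of probability $4\cdot2^{-j-k}$ that is independent of the chain. In addition, the event
$$G_{jk}=\{\ell(Z_i)>|i|\ \text{ for all }-j<i<k\}$$
occurs. Since $q\ge0$,
$$\Pi\le2\sum_{j,k\ge1}2^{-j-k}\,\mathbb E\Bigl[\frac{q(Y_{-j},Y_k)}{\ell(Z_0)}\mathbf 1_{G_{jk}}\Bigr].$$
Shift time by $j$ and collect the terms with $j+k=n$. By stationarity,
$$\Pi\le2\sum_{n\ge2}2^{-n}\,\mathbb E\Bigl[q(Y_0,Y_n)\sum_{j\in I_n}\frac1{\ell(Z_j)}\Bigr],$$
where
$$I_n=\{0<j<n:\ \ell(Z_i)>|i-j|\ \text{ for all }0<i<n\}.$$

Suppose $I_n$ has $m\ge1$ elements. For each $i\in I_n$ there is $j\in I_n$ with $|i-j|\ge(m-1)/2$. As $\ell$ is an integer or infinite, $\ell(Z_i)\ge|i-j|+1>m/2$. So the inner sum is at most $2$, and
$$\Pi\le8\Delta_1. \tag{3.6}$$

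**Step 5 (Final estimate).** Apply Lemma 2.6(iii) to $\widehat Y,\widehat Y'$ conditionally on $Z_0$. Divide by $\ell(Z_0)$ and take expectations. By (3.5) and (3.6),
$$\|u\|_w^2\le\Delta_0+\tfrac15\|u\|_w^2+8\Delta_1 .$$
This implies (3.4). $\square$

**Theorem 3.4.** *Let $(J_a)$ be any nonempty family of firmly nonexpansive mappings $\mathcal H\to\mathcal A$ whose coincidence set $D$ is nonempty. For $y\in D$, let $Jy$ be their common value. There is a firmly nonexpansive $S:\mathcal H\to\mathcal A$ with $S=J$ on $D$ such that, for all $x\in\mathcal H$, $y\in D$ and $a$,*
$$\langle Sx-Jy,(x-Sx)-(y-Jy)\rangle\ge\tfrac1{200}\,\omega\bigl(\|Sx-J_ax\|,\|x-y\|\bigr). \tag{3.7}$$
*If the family has a common fixed point, then $\mathrm{Fix}(S)=\bigcap_a\mathrm{Fix}(J_a)$, and with $\rho(x)=\sup_a\|x-J_ax\|$,*
$$\|x-p\|^2-\|Sx-p\|^2\ge\tfrac1{150}\,\omega\bigl(\rho(x),\|x-p\|\bigr)\qquad\forall x\in\mathcal H,\ p\in\mathrm{Fix}(S). \tag{3.8}$$
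*In particular, for a solvable TEP whose slices satisfy (A1)–(A4), and for each $r>0$, the resolvent $S_r$ has a completion $S$ that satisfies (3.8) and $\mathrm{Fix}(S)=\mathrm{Ep}(V_1,V_2)$.*

*Proof.* To keep the values in $\mathcal A$ we add normal vectors to the data, adapting a device from [10, 11].

**Step 1 (Closed conditions).** For $g\notin\mathcal A$, let $\bar g$ be its projection onto $\mathcal A$, and let $n_g=(g-\bar g)/\|g-\bar g\|$. Consider the conditions
$$\langle Sx-\bar g,n_g\rangle\le2\varepsilon\qquad(x\in\mathcal H,\ g\notin\mathcal A,\ \varepsilon>0). \tag{3.9}$$
Together they force $Sx\in\mathcal A$, since otherwise $g=Sx$ violates one of them. Also, (3.7) with $x=y$ forces $Sy=Jy$.

Fix $y_0\in D$. The firmly nonexpansive mappings $S:\mathcal H\to\mathcal H$ with $Sy_0=Jy_0$ form a compact set for pointwise weak convergence. Each instance of (3.9) is a closed condition. So is each instance of (3.7), because its left side is weakly upper semicontinuous in $Sx$ and its right side is weakly lower semicontinuous.

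It therefore suffices to satisfy finitely many instances. Let them involve finite sets $\mathsf X\subset\mathcal H$, $\mathsf Y\subset D$, $\mathsf G\subset\mathcal H\setminus\mathcal A$ and a finite set $\mathsf I$ of indices, with $y_0\in\mathsf Y$ and $\mathsf X,\mathsf I$ nonempty. Let $\varepsilon>0$ be at most every tolerance that occurs.

**Step 2 (Enlarging the data).** For $g\in\mathsf G$ put $c_g=\bar g+\varepsilon n_g$. The projection inequality gives
$$\langle c_g-d,n_g\rangle\ge\varepsilon\quad(d\in\mathcal A),\qquad\langle c_g-c_{g'},n_g-n_{g'}\rangle\ge0 .$$
For $t>0$ let
$$\Gamma_t=\{(Jy,y-Jy):y\in\mathsf Y\}\cup\{(c_g,tn_g):g\in\mathsf G\}.$$
For a fixed pair $(d,v)$ with $d\in\mathcal A$, we have $\langle c_g-d,tn_g-v\rangle\ge t\varepsilon-\langle c_g-d,v\rangle$, which is positive for large $t$. Hence, for large $t$, the set $\Gamma_t\cup\{(J_ax,x-J_ax)\}$ is monotone for each $x\in\mathsf X$ and $a\in\mathsf I$.

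By (2.1), $\Gamma_t$ defines a nonexpansive mapping $f_t:d+v\mapsto d-v$, and $2J_ax-x$ is admissible for $f_t$ at $x$. Let $T$ be the extension of $f_t$ given by Theorem 3.3, and put $S=\frac12(I+T)$. Then $Sy_0=Jy_0$, and Lemma 2.6(ii) gives $\|Sx-J_ax\|\le s_{f_t}(x)$. So (3.2) and (2.1) yield (3.7) for $x\in\mathsf X$, $y\in\mathsf Y$ and $a\in\mathsf I$.

By (2.1) again, $\langle Sx-c_g,x-Sx-tn_g\rangle\ge0$. Thus, for $x\in\mathsf X$, $g\in\mathsf G$ and large $t$,
$$\langle Sx-c_g,n_g\rangle\le\frac{\langle Sx-c_g,x-Sx\rangle}t\le\frac{\|x-c_g\|^2}{4t}\le\varepsilon .$$
This gives the required instances of (3.9). By Step 1, some $S$ satisfies all instances of (3.7) and (3.9).

**Step 3 (The decrement).** Let $p$ be a common fixed point. Put $R=\|x-p\|$ and $t=\|x-J_ax\|$. By (3.7) with $y=p$,
$$\|x-p\|^2-\|Sx-p\|^2\ge\|x-Sx\|^2+\tfrac1{100}\,\omega(\|Sx-J_ax\|,R).$$
If $\|x-Sx\|\ge t/10$, the first term on the right is at least $\omega(t,R)/100$. Otherwise $\|Sx-J_ax\|\ge0.9t$, and
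$$\omega(0.9t,R)\ge\frac{0.81}{1+\log(10/9)}\,\omega(t,R)\ge\frac23\,\omega(t,R).$$
In both cases the decrement is at least $\omega(t,R)/150$. Taking the supremum over $a$ gives the inequality in (3.8) for this $p$.

If $Sx=x$, that inequality gives $\rho(x)=0$. Conversely, every common fixed point lies in $D$ and is fixed by $S$. $\square$

Solvability cannot be dropped from the statement about fixed points. If $\mathcal A$ is bounded, every nonexpansive mapping $\mathcal H\to\mathcal A$ has a fixed point, whether or not the TEP has a solution.

## 4. A SHARP EXAMPLE

One configuration of three points shows that both logarithms are necessary.

**Theorem 4.1.** *Let $N\ge1$ be an integer.*

*(i) There is a nonexpansive $f:\{0,\mathbf e_1,\mathbf e_2\}\to\mathbb R^2$ with $f(0)=0$ such that, for every nonexpansive extension $T:\mathbb R^2\to\mathbb R^2$, some $x\ne0$ satisfies*
$$s_f(x)\ge32^{-N}\|x\|,\qquad\|x\|^2-\|Tx\|^2\le\frac8N\,s_f(x)^2 .$$

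*(ii) For each $r>0$ there is a TEP on $\mathcal A=\mathbb R^3$, solved by $0$, with at most $N$ distinct slices, each a variational inequality with a Lipschitz monotone operator, such that for every completion $S$ of $S_r$ some $x\ne0$ satisfies*
$$\rho(x)\ge32^{-N}\|x\|,\qquad\|x\|^2-\|Sx\|^2\le\frac{40}N\,\rho(x)^2 .$$

*Proof.* **Step 1 (The data).** For $0\le k\le N+1$ put
$$\mu_k=\frac{2^k-2^{-k}}{2^{N+1}-2^{-N-1}},\qquad\lambda_k=\mu_{N+1-k},\qquad x_k=\lambda_k\mathbf e_1+\mu_k\mathbf e_2 .$$
Then $x_0=\mathbf e_1$ and $x_{N+1}=\mathbf e_2$. Both scalar sequences satisfy
$$t_{k+1}+t_{k-1}=\tfrac52t_k\qquad(1\le k\le N). \tag{4.1}$$
They are therefore convex, so $\|x_k\|\le\lambda_k+\mu_k\le1$. Since $2^k-2^{-k}\ge\frac342^k$ for $k\ge1$, we also have $\lambda_k\mu_k\ge\frac38\mu_1$ for $1\le k\le N$. Define
$$\varepsilon=\frac{\mu_1}{4N},\qquad\mathbf u=\varepsilon\mathbf e_1+\sqrt{1-\varepsilon^2}\,\mathbf e_2,\qquad f(0)=0,\quad f(\mathbf e_1)=\mathbf e_1,\quad f(\mathbf e_2)=\mathbf u .$$
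This mapping is nonexpansive.

For $1\le k\le N$, let $z_k\in\mathbb R^2$ be determined by $\langle z_k,\mathbf e_1\rangle=\lambda_k$ and $\langle z_k,\mathbf u\rangle=\mu_k$. For all three data points $y$, the difference $\|x_k-y\|^2-\|z_k-f(y)\|^2$ equals
$$h_k^2:=\|x_k\|^2-\|z_k\|^2=\frac{2\varepsilon\lambda_k\mu_k-\varepsilon^2\|x_k\|^2}{1-\varepsilon^2}\ge3N\varepsilon^2-\varepsilon^2\ge2N\varepsilon^2. \tag{4.2}$$
Take $h_k>0$. Since $\mu_1\ge\frac342^{-N}$,
$$\frac{h_k}4\ge\frac{2^{-N}}{16\sqrt N}\ge32^{-N}\|x_k\|. \tag{4.3}$$

**Step 2 (A bound on the total slack).** Let $T$ be a nonexpansive self-mapping of $\mathbb R^2$ or $\mathbb R^3$ with $T0=0$, $T\mathbf e_1=\mathbf e_1$ and $T\mathbf e_2=\mathbf v$. Put $y_k=\lambda_k\mathbf e_1+\mu_k\mathbf v$. For sequences $\xi=(\xi_k)_{k=0}^{N+1}$ consider the quadratic form
$$\mathcal E(\xi)=\sum_{k=0}^N\|\xi_{k+1}-\xi_k\|^2+\frac12\sum_{k=1}^N\|\xi_k\|^2 .$$
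By (4.1) and summation by parts, the associated bilinear form satisfies
$$\mathcal E(\xi,y)=\langle\xi_0,y_0-y_1\rangle+\langle\xi_{N+1},y_{N+1}-y_N\rangle .$$
Write $x=(x_k)$ and $Tx=(Tx_k)$. The sequence $Tx-y$ vanishes at both ends, so $\mathcal E(Tx)=\mathcal E(y)+\mathcal E(Tx-y)$. The same formula, applied to $y$ and to $x$, gives
$$\mathcal E(y)=(1-\lambda_1)(1+\|\mathbf v\|^2)-2\mu_1\langle\mathbf e_1,\mathbf v\rangle,\qquad\mathcal E(x)=2(1-\lambda_1).$$
Now $\mathcal E(x)-\mathcal E(Tx)+\mathcal E(Tx-y)=\mathcal E(x)-\mathcal E(y)$. Since $T$ is nonexpansive and $\|\mathbf v\|\le1$, it follows that
$$\frac12\sum_{k=1}^N\bigl(\|x_k\|^2-\|Tx_k\|^2+\|Tx_k-y_k\|^2\bigr)\le1-\|\mathbf v\|^2+2\mu_1\langle\mathbf e_1,\mathbf v\rangle. \tag{4.4}$$

**Step 3 (Proof of (i)).** For $\mathbf v=\mathbf u$, the right side of (4.4) is $8N\varepsilon^2$. So some $k\in\{1,\dots,N\}$ has
$$\|x_k\|^2-\|Tx_k\|^2\le16\varepsilon^2\le8h_k^2/N .$$
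By (4.2), $s_f(x_k)\ge h_k$. Together with (4.3) this proves (i).

**Step 4 (Proof of (ii)).** Regard $f$ as a mapping into $\mathbb R^3$. By (4.2), the vector $z_k+h_k\mathbf e_3$ is admissible at $x_k$. Theorem 2.2 gives a nonexpansive extension $T_k:\mathbb R^3\to\mathbb R^3$ of $f$ with $T_kx_k=z_k+h_k\mathbf e_3$.

The mapping $J_k=\frac14(3I+T_k)$ is firmly nonexpansive. By the contraction principle it is bijective, and its inverse is $2$-Lipschitz. Hence $M_k=(J_k^{-1}-I)/r$ is monotone and Lipschitz. Choose a surjection $a\mapsto k(a)$ of $\mathbb R^3$ onto $\{1,\dots,N\}$, and set
$$V_1=0,\qquad V_2(a,d,e)=\langle M_{k(a)}d,e-d\rangle .$$
The resolvents of the slices are $J_1,\dots,J_N$. They fix $0$ and agree at $\mathbf e_1$ and $\mathbf e_2$. The third coordinate of $J_kx_k$ shows that $\rho(x_k)\ge h_k/4$, so $\rho(x_k)^2\ge N\varepsilon^2/8$.

Let $S$ be a completion and put $T=2S-I$. Step 2 applies with $\mathbf v=\frac12(\mathbf e_2+\mathbf u)$, for which
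$$1-\|\mathbf v\|^2=\|\mathbf v-\mathbf e_2\|^2\le\varepsilon^2/2,\qquad2\mu_1\langle\mathbf e_1,\mathbf v\rangle=4N\varepsilon^2 .$$
Since $\|y_k-x_k\|^2\le\varepsilon^2/2$,
$$\begin{aligned}\|x_k\|^2-\|Sx_k\|^2&=\tfrac12\bigl(\|x_k\|^2-\|Tx_k\|^2\bigr)+\tfrac14\|x_k-Tx_k\|^2\\&\le\tfrac12\bigl(\|x_k\|^2-\|Tx_k\|^2+\|Tx_k-y_k\|^2\bigr)+\varepsilon^2/4 .\end{aligned}$$
By (4.4), these $N$ decrements sum to at most $5N\varepsilon^2$. So one of them is at most $5\varepsilon^2\le40\rho(x_k)^2/N$. Together with (4.3) this proves (ii). $\square$

We can now determine the best possible loss up to an absolute constant. For $N\in\{1,2,\dots\}\cup\{\infty\}$ and $t>0$, let $\gamma(N,t)$ be the supremum of the numbers $\gamma$ with the following property. Every solvable TEP with at most $N$ distinct slices has a completion whose decrement is at least $\gamma\rho(x)^2$ whenever $p$ is a solution and $\rho(x)\ge t\|x-p\|$. Here $N=\infty$ means no restriction on the number of slices.

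**Corollary 4.2.** *For $0<t\le1/32$,*
$$\frac1{150}\le\gamma(N,t)\cdot\min\{N,\ 1+\log(1/t)\}\le320 .$$

*Proof.* The lower bound follows from (3.1) and (3.8). For the upper bound let $j=\lfloor\log_{32}(1/t)\rfloor\ge1$, so that $1+\log(1/t)\le8j$. Theorem 4.1(ii), with $\min\{N,j\}$ in place of $N$, gives $\gamma(N,t)\le40/\min\{N,j\}$. $\square$

Thus the arithmetic mean has the optimal order while $N$ is at most of order $\log(1/t)$. Beyond that point, further slices cost only a constant factor.

## 5. APPLICATIONS

We return to the split problem of [1], and then to families of monotone operators.

### 5.1. Application to the Split Tri-Equilibrium Problem

Consider TEPs $(\beta_1,\beta_2)$ on $\mathcal A_1\subset\mathcal H_1$ and $(\theta_1,\theta_2)$ on $\mathcal A_2\subset\mathcal H_2$, whose slices satisfy (A1)–(A4). Let $\rho_1,\rho_2$ be their largest residuals. Let $A:\mathcal H_1\to\mathcal H_2$ be bounded and linear, and let $\mathcal T:\mathcal A_1\to\mathcal A_1$ be nonexpansive. Put
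$$\Omega=\{d\in\mathrm{Fix}(\mathcal T)\cap\mathrm{Ep}(\beta_1,\beta_2):\ Ad\in\mathrm{Ep}(\theta_1,\theta_2)\}.$$

**Corollary 5.1.** *Suppose $\Omega\ne\emptyset$. Let $S_1,S_2$ be completions given by Theorem 3.4, and let $\varkappa>0$ satisfy $\varkappa\|A\|^2\le1$. For $z_0\in\mathcal H_1$ define*
$$d_n=S_1\bigl[z_n+\varkappa A^*(S_2-I)Az_n\bigr],\qquad z_{n+1}=\frac{z_0}{n+2}+\frac{n+1}{2(n+2)}\,(z_n+\mathcal Td_n).$$
*Then $z_n$ converges strongly to the point $p\in\Omega$ nearest to $z_0$, and*
$$\max\bigl\{\rho_1(z_n),\sqrt\varkappa\,\rho_2(Az_n)\bigr\}\le38\,\|z_0-p\|\sqrt{\frac{1+\log(n+1)}{n+1}}\qquad(n\ge0).$$

*Proof.* Put $U=I+\varkappa A^*(S_2-I)A$ and $V=\mathcal TS_1U$. Expanding the square and using $\varkappa\|A\|^2\le1$ gives
$$\|Uz-Uz'\|^2\le\|z-z'\|^2-\varkappa\bigl(\|Az-Az'\|^2-\|S_2Az-S_2Az'\|^2\bigr).$$
So $U$ and $V$ are nonexpansive, and they fix every $p\in\Omega$. For such a $p$ let
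$$\delta_1(z)=\|Uz-p\|^2-\|S_1Uz-p\|^2,\qquad\delta_2(z)=\|Az-Ap\|^2-\|S_2Az-Ap\|^2 .$$
Both are nonnegative, and
$$\delta_1(z)+\varkappa\delta_2(z)\le\|z-p\|^2-\|Vz-p\|^2,\qquad\|z-Uz\|^2\le\varkappa\delta_2(z). \tag{5.1}$$

If $Vz=z$, then $\delta_1(z)=\delta_2(z)=0$ and $Uz=z$. By (3.8), $\rho_1(z)=\rho_2(Az)=0$, and then $\mathcal Tz=z$. Hence $\mathrm{Fix}(V)=\Omega$. Lemma 2.3, applied to $\frac12(I+V)$, gives strong convergence to the nearest point $p$.

Let $R=\|z_0-p\|$ and $m=n+1$. By induction $\|z_n-p\|\le R$, and Lemma 2.3 gives $\|z_n-Vz_n\|\le4R/m$. So (5.1) yields $\delta_1(z_n)+\varkappa\delta_2(z_n)\le8R^2/m$. By (3.8) and the properties of $\omega$,
$$\omega\bigl(\rho_1(Uz_n),R\bigr)+\omega\bigl(\sqrt\varkappa\,\rho_2(Az_n),R\bigr)\le1200R^2/m .$$
Also $\rho_1(z_n)\le\rho_1(Uz_n)+R\sqrt{8/m}$ by (5.1). The estimate follows from (2.2), since $\sqrt{1200}+\sqrt8<38$. $\square$

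This is the iteration of [1, Theorem 3.1] with particular parameters and completed resolvents. The two iterations coincide for as long as the original one is defined.

### 5.2. Application to Common Solutions of Monotone Inclusions

For finite families, the resolvent average has the following property [6, Theorem 2.5]. Theorem 3.4 supplies such an operator with no assumption of finiteness, measurability or separability.

**Corollary 5.2.** *Let $(M_a)$ be a nonempty family of maximal monotone operators on $\mathcal H$ whose graphs have a common point. There is a maximal monotone operator $M$ such that*
$$Md=\bigcap_aM_ad\qquad\text{and}\qquad M^{-1}v=\bigcap_aM_a^{-1}v,$$
*each equality holding whenever its right side is nonempty.*

*Proof.* Apply Theorem 3.4 with $\mathcal A=\mathcal H$ and $J_a=(I+M_a)^{-1}$. By Minty's theorem [17], $M=S^{-1}-I$ is maximal monotone. Its graph contains every pair $(d',v')$ common to the graphs of the $M_a$.

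Let $(d',v')$ be such a pair, and let $v\in Md$ with $d=d'$ or $v=v'$. For $x=d+v$ and $y=d'+v'$, the left side of (3.7) is $\langle d-d',v-v'\rangle=0$. Hence $J_ax=Sx=d$, that is, $v\in M_ad$ for every $a$. $\square$

## 6. CONCLUSION

The resolvent of a tri-equilibrium problem is in general only partially defined. If the slices satisfy (A1)–(A4) and the problem is solvable, it has a firmly nonexpansive completion that controls all slices at once. The optimal loss is logarithmic in the relative residual, and the same logarithm governs the slack that one Kirszbraun extension can retain.

The completion is obtained by compactness and depends on $r$. We give no procedure for evaluating it from the resolvents of the slices, so the rate in Corollary 5.1 counts evaluations of $S_1$ and $S_2$. We do not know whether an explicit formula, in the manner of [11, 12], can achieve the logarithmic bound.

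## REFERENCES

[1] W.S. Abed, A.E. Hashoosh, Halpern-Type Algorithm Strong Convergence for Split Tri-Equilibrium Problems in Hilbert Spaces, 2026.

[2] W.S. Abed, A.E. Hashoosh, D.M. Abbas, Existence Results for Some Equilibrium Problems Involving βh-Monotone Trifunction, AIP Conf. Proc. 2611 (2023), 040015.

[3] E. Blum, W. Oettli, From Optimization and Variational Inequalities to Equilibrium Problems, Math. Student 63 (1994), 123–145.

[4] P.L. Combettes, S.A. Hirstoaga, Equilibrium Programming in Hilbert Spaces, J. Nonlinear Convex Anal. 6 (2005), 117–136.

[5] R.E. Bruck, Properties of Fixed-Point Sets of Nonexpansive Mappings in Banach Spaces, Trans. Amer. Math. Soc. 179 (1973), 251–262.

[6] S. Bartz, H.H. Bauschke, S.M. Moffat, X. Wang, The Resolvent Average of Monotone Operators: Dominant and Recessive Properties, SIAM J. Optim. 26 (2016), 602–634. Numbering as in arXiv:1505.02718.

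[7] M.N. Bùi, P.L. Combettes, Integral Resolvent and Proximal Mixtures, arXiv:2311.04790.

[8] M.D. Kirszbraun, Über die zusammenziehende und Lipschitzsche Transformationen, Fund. Math. 22 (1934), 77–108.

[9] F.A. Valentine, A Lipschitz Condition Preserving Extension for a Vector Function, Amer. J. Math. 67 (1945), 83–93.

[10] H.H. Bauschke, Fenchel Duality, Fitzpatrick Functions and the Extension of Firmly Nonexpansive Mappings, Proc. Amer. Math. Soc. 135 (2007), 135–139.

[11] H.H. Bauschke, X. Wang, Firmly Nonexpansive and Kirszbraun–Valentine Extensions: A Constructive Approach via Monotone Operator Theory, arXiv:0807.1257.

[12] D. Azagra, E. Le Gruyer, C. Mudarra, Kirszbraun's Theorem via an Explicit Formula, arXiv:1810.10288.

[13] G. Cavagnari, G. Savaré, G.E. Sodini, Extension of Monotone Operators and Lipschitz Maps Invariant for a Group of Isometries, arXiv:2305.04678.

[14] S. Sheffield, C.K. Smart, Vector-Valued Optimal Lipschitz Extensions, Comm. Pure Appl. Math. 65 (2012), 128–154.

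[15] F. Guéritaud, F. Kassel, Maximally Stretched Laminations on Geometrically Finite Hyperbolic Manifolds, arXiv:1307.0250.

[16] K. Ball, Markov Chains, Riesz Transforms and Lipschitz Maps, Geom. Funct. Anal. 2 (1992), 137–172.

[17] G.J. Minty, Monotone (Nonlinear) Operators in Hilbert Space, Duke Math. J. 29 (1962), 341–346.

[18] R. Wittmann, Approximation of Fixed Points of Nonexpansive Mappings, Arch. Math. 58 (1992), 486–491.

[19] F. Lieder, On the Convergence Rate of the Halpern-Iteration, Optim. Lett. 15 (2021), 405–418.
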